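# VALUE FROM APPRAISAL: UNDER INTERACTIVE LOCAL PRIVACY, AVERAGE-CASE SHAPLEY VALUATION IS POLYNOMIALLY EQUIVALENT TO ESTIMATING TOTAL UTILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A seller would like to know what its record is worth before anyone else sees it. Under local differential privacy (LDP), this was recently shown to be possible for a threshold nearest-neighbor utility. We treat every bounded utility on every record space, for i.i.d. providers and interactive $\alpha$-LDP protocols with $\alpha\le1/2$. Our main theorem is an equivalence. Providers can estimate their distributional Shapley values, in mean square over providers, from polynomially many participants if and only if the buyer can estimate the expected total utility of each purchase size from polynomially many participants. We call the second task *appraisal*. The reduction never inspects the learner, and its cost does not depend on the record space. For stable utilities it also recovers the Shapley values of the realized pool. If the appraisal is unbiased and uses $n\ge\alpha^{-2}$ providers, then at twice the privacy budget, $O(\alpha^2n^2/\delta^2)$ providers value any given record to accuracy $\delta$, and this order is optimal. For stable utilities, the guarantee for individual records tolerates a bias of order $n^{-1/2}$, up to logarithmic factors, and no more.

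## 1 INTRODUCTION

Data valuation divides the utility of a trained model among the records used to train it, most often by the Shapley value (Ghorbani & Zou, 2019; Jia et al., 2019). In a market, the division is needed before the sale, while the records are still private. Anonymous (2026) formulated this as a provider-side estimation problem. Providers send locally private reports, the buyer broadcasts a function, and each provider evaluates it on the record it has kept. Their method, PIVOTS, relies on a closed form that expresses threshold nearest-neighbor (TKNN) Shapley values through two counts. Most learners have no such formula, and interactive protocols were left aside.

One condition is necessary for any learner. Shapley values sum to the total utility, so a market that can value records can also *appraise* a purchase as a whole. Appraisal looks much easier, since it asks for one number, whereas valuation asks for a function on the record space. The usual way to pass from totals to values is to insert a record into coalitions and recompute the utility. A private record cannot be used in this way, because its whole effect on the transcript is limited to a factor $e^\alpha$. Nor can its owner replay an interactive protocol in private with its own record inserted, since the other providers would then have been asked different questions. We therefore ask: *For which learners can sellers estimate their values before disclosure, and is appraisal the only obstacle?*

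We show that, on average over sellers and up to polynomial cost, it is the only obstacle. Our reduction, PARCEL (**P**rovider-side **A**ttribution f**R**om **C**ollective **E**stimates under **L**ocal privacy), makes use of the privacy constraint itself. The Shapley value is the gradient of a potential that the buyer can appraise. A locally private appraisal sees the population only through likelihood functions that can be read from its transcript. These functions must therefore detect every direction in which the gradient is large, and we fit the valuation function from them.

Our contributions, all for i.i.d. providers and pure LDP with $\alpha\le1/2$, are the following.

- For every bounded utility, interactive appraisal and interactive valuation in mean square over providers have polynomially related sample complexities. The relation does not depend on the record space (Theorem 4.1).
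- For stable utilities, appraisal of all purchase sizes at a common polynomial rate gives the Shapley values of the realized pool at a polynomial rate. If the learning curve converges polynomially, such appraisal of its limit alone gives normalized error $O(1/\log N)$ in a pool of size $N$ (Corollary 4.2).
- An appraisal with small bias values every record, using two more rounds and twice the privacy budget. For unbiased appraisals the cost is quadratic, which is optimal (Theorems 4.3–4.4).
- There is a stable utility on $b$-bit records whose appraisal costs $O(b)$ providers at fixed accuracy and privacy, although valuing every record, or valuing the average record in one round, costs $2^{\Omega(b)}$ (Theorem 4.5). Thus the equivalence needs both averaging and interaction.

## 2 PRELIMINARIES

### 2.1 Data valuation

Providers hold independent records drawn from an unknown law $P$ on a measurable space $\mathcal Z$. Write $Pf=\int f\,dP$, $\|f\|_P^2=Pf^2$, and $H_m=\sum_{k\le m}1/k$. A *utility* $U$ maps finite multisets of records measurably to $[0,1]$. An example is the validation accuracy of a model trained on them.

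**Shapley value.** For $D=\{z_1,\dots,z_m\}$,
$$\phi_i(D)=\frac1m\sum_{k=1}^m\binom{m-1}{k-1}^{-1}\sum_{S\subseteq D_{-i},\,|S|=k-1}\big[U(S\cup\{z_i\})-U(S)\big].$$
Let $S_k$ consist of $k$ independent draws from $P$, and put
$$u_k(P)=\mathbb E\,U(S_k),\qquad \Delta_k(z;P)=\mathbb E\big[U(S_{k-1}\cup\{z\})-U(S_{k-1})\big].$$
Our target is the distributional Shapley value (Ghorbani et al., 2020) for a purchase of $m$ records, normalized as
$$\psi_P^{(m)}(z)=\frac m{H_m}\,\mathbb E[\phi_1(D)\mid z_1=z]=\frac1{H_m}\sum_{k=1}^m\Delta_k(z;P).\tag{1}$$
Averaging over $z$ gives the efficiency identity
$$P\psi_P^{(m)}=\big(u_m(P)-U(\emptyset)\big)/H_m.\tag{2}$$

**Definition 2.1** (Stability)**.** For $\beta\ge1$, $U$ is *$\beta$-stable* if, whenever $|S|=k-1$, the gain $U(S\cup\{z\})-U(S)$ has magnitude at most $\beta/k$ and changes by at most $\beta/k^2$ when one record of $S$ is replaced.

The main theorem does not require stability. Throughout, we set $B=m^2$ for a general utility and $B=\beta$ for a $\beta$-stable one.

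### 2.2 Local Differential Privacy

A *protocol* is a public conversation between the buyer and the providers that ends almost surely. Messages are finite binary strings. The buyer's coins are public and form part of the transcript $T$. A provider may speak many times, using its record, its private coins, and everything said so far. In a *one-round* protocol, each provider sends one message without seeing the others. We write $\mathbb P_P$ for the law of $T$ when the records are i.i.d. from $P$.

**Definition 2.2** ($\alpha$-LDP)**.** A protocol is $\alpha$-LDP if, for every value of the public coins, changing one record changes the probability of each transcript by a factor of at most $e^\alpha$.

We assume $0<\alpha\le1/2$ and put $\kappa=\tanh(\alpha/2)\in[2\alpha/5,\alpha/2]$. To report $v\in[-\Lambda,\Lambda]$ by *randomized response*, a provider announces $\pm\Lambda/\kappa$ with probabilities $(1\pm\kappa v/\Lambda)/2$. The report is $\alpha$-LDP and unbiased, and has magnitude at most $2.5\Lambda/\alpha$.

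**Definition 2.3** (Appraisal and valuation)**.** An *$(n,\epsilon)$-appraisal* of a functional $W$ is an $\alpha$-LDP protocol with $n\ge1$ providers and output $Y\in[0,1]$ such that $|\mathbb E_PY-W(P)|\le\epsilon$ for every $P$.

Let $\mathsf A_m(\epsilon)$ be the least $n$ such that each of $u_1,\dots,u_m$ has an $(n,\epsilon)$-appraisal. Let $\mathsf V_m(\delta)$ be the least $N$ such that, for each $k\le m$, some $\alpha$-LDP protocol with $N$ providers broadcasts a function $\widehat\psi$ with
$$\mathbb E\|\widehat\psi-\psi_P^{(k)}\|_P^2\le\delta^2\quad\text{for every }P.$$

An appraisal constrains only the bias. Any $[0,1]$-valued estimator with mean absolute error $\epsilon$ qualifies, and conversely the variance can be reduced by repetition.

## 3 METHODOLOGY OF PARCEL

Section 3.1 writes the target as a gradient, and Section 3.2 extracts functions of a record from a transcript. Section 3.3 combines them into the general reduction. Section 3.4 gives a shorter protocol for appraisals with small bias.

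### 3.1 A potential representation

Call a $[0,1]$-valued functional $W$ *$B$-regular with gradient $g$* if $|g_P|\le B$ and, for all laws $P,R$,
$$|W(R)-W(P)-(R-P)g_P|\le B\,\mathrm{TV}(P,R)^2.\tag{3}$$
The next lemma is a population form of the potential of Hart & Mas-Colell (1989).

**Lemma 3.1.** *The functional $W=H_m^{-1}\sum_{k\le m}u_k/k$ is $B$-regular with gradient $\psi^{(m)}$. If $U$ is $\beta$-stable, each $u_k$ is also $\beta$-regular with gradient $k\Delta_k$.*

The buyer appraises $W$ by drawing $k$ with probability $1/(kH_m)$ and appraising $u_k$. Hence $W$ has an $(\mathsf A_m(\epsilon),\epsilon)$-appraisal.

### 3.2 Likelihood functions of a transcript

Fix any public law $\mu$ on $\mathcal Z$, for instance a point mass. Given $T$, let $a_i(z)$ be the likelihood of provider $i$'s messages had its record been $z$, divided by their likelihood under a record drawn from $\mu$. Anyone who knows the protocol can evaluate $a_i$ on any record. For the analysis, put $\ell_i=a_i/Pa_i-1$.

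**Lemma 3.2.** *Consider an $\alpha$-LDP protocol with $n$ providers, where in this lemma $\alpha$ may be as large as $1$. Then $a_i(z)\le e^\alpha a_i(z')$, $e^{-\alpha}\le a_i\le e^\alpha$, $P\ell_i=0$, and $|\ell_i|\le2\alpha$. Moreover, for every law $R$:*

*(a) $\mathbb E_P\prod_i(1+x_iR\ell_i)=1$ for all real $x_1,\dots,x_n$, and $\mathbb E_P(\sum_iR\ell_i)^2\le4\alpha^2n$.*

*(b) $\mathrm{TV}(\mathbb P_P,\mathbb P_R)^2\le\frac12\sum_i\mathbb E_P(R\ell_i)^2$.*

*(c) Given $T$, the records are independent and $z_i$ has law $(1+\ell_i)P$. Given $z_i=z$, the transcript has density $1+\ell_i(z)\le e^\alpha$ with respect to $\mathbb P_P$.*

### 3.3 Fitting the valuation function

A gradient is determined only up to an additive constant, which we recover from (2). To *calibrate* a bounded function $f$, the buyer averages randomized responses of $f(z)$ from fresh providers to get $\widehat c$. It also averages fresh appraisals of $u_m$ to get $\widehat u$. It then broadcasts
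$$\widehat\psi=f-\widehat c+\big(\widehat u-U(\emptyset)\big)/H_m.$$
With $\psi=\psi_P^{(m)}$, identity (2) gives
$$\widehat\psi-\psi=\big[(f-Pf)-(\psi-P\psi)\big]+(Pf-\widehat c)+\big(\widehat u-u_m(P)\big)/H_m.\tag{4}$$

To find $f$, we use two appraisals of $W$. A *pilot* proposes directions, and a *fine* appraisal measures the slope of $W$ along them. For $0<\delta\le1/2$, the pilot is an $(n_1,\delta^2/B)$-appraisal and the fine one is an $(n_2,\gamma^2/B)$-appraisal. The parameters are
$$\gamma=\frac{\delta^2}{B+\alpha\sqrt{n_1}},\quad t=\frac\gamma B,\quad M=\frac{6B}{\alpha\gamma},\quad \eta=\frac{\gamma^2}{M^2},\quad J=\Big\lceil\frac{4B^2M^2}{\gamma^4}\Big\rceil.\tag{5}$$

**Algorithm 1** PARCEL

Set $f_1=0$. For $j=1,\dots,J$, with fresh providers for every run and report:

1. Run the pilot and draw $i$ uniformly from $\{1,\dots,n_1\}$. Draw $h_j:\mathcal Z\to[0,1]$ uniformly from the three functions
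$$1,\qquad \frac{f_j+2B}{4B},\qquad \frac{a_i-e^{-\alpha}}{e^\alpha-e^{-\alpha}}.$$
2. Run the fine appraisal to get $Y$.
3. Run it again to get $Y'$. In this run, a provider with record $z$ first replaces it, secretly and with probability $t\,h_j(z)$, by a draw from $\mu$.
4. Obtain one randomized response $\zeta$ of $f_j(z)h_j(z)\in[-2B,2B]$.
5. Set $\widehat\rho_j=(Y-Y')/t-\zeta$. Let $f_{j+1}$ be $f_j+\eta\widehat\rho_jh_j$ truncated to $[-2B,2B]$.

Calibrate $f=J^{-1}\sum_{j\le J}f_j$ with $J$ reports and $J$ runs of an $(n_2,\gamma^2/B)$-appraisal of $u_m$.

The learner and the buyer's validation data enter only through the appraisal runs and the constant $U(\emptyset)$.

### 3.4 Appraisals with small bias

When the bias is small, we can differentiate the appraisal directly. The derivative involves the unknown numbers $1/Pa_i$. By Lemma 3.2(c), $\mathbb E[1/a_i(z_i)\mid T]=1/Pa_i$, so each provider can supply an unbiased estimate with one more bit.

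**Algorithm 2** PARCEL for small bias

Given $(n,\epsilon)$-appraisals and $N\ge3n$ providers, perform $J=\lfloor N/(3n)\rfloor$ parallel runs of the following:

1. Appraise $W$, obtaining $T$ and $Y$.
2. Provider $i$ sends $\xi_i\sim\mathrm{Bernoulli}\big(e^{-\alpha}/(2a_i(z_i))\big)$.
3. Form $X(z)=Y\sum_i2e^\alpha\xi_i\,(a_i(z)-1)$.

Let $f$ be the average of the functions $X$, truncated to $[-4\alpha\sqrt n,4\alpha\sqrt n]$. Calibrate it with $Jn$ reports and $J$ appraisals of $u_m$.

**Proposition 3.3** (Privacy)**.** *Algorithm 1 is $\alpha$-LDP, and Algorithm 2 is $2\alpha$-LDP.*

## 4 THEORETICAL GUARANTEES

We first state the equivalence and its consequences for a realized pool. We then give guarantees for individual records, followed by lower bounds. The proofs are in Appendix C.

### 4.1 General equivalence

**Theorem 4.1.** *Let $U$ be any $[0,1]$-valued utility on any record space, and let $m\ge1$ and $0<\delta\le1/2$. Suppose $n_1=\mathsf A_m(\delta^2/B)$ is finite, and define $\gamma$ by (5). Then Algorithm 1 gives*
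$$\mathsf V_m(11\delta)\le\frac{900\,B^4}{\alpha^2\gamma^6}\,\mathsf A_m(\gamma^2/B).\tag{6}$$
*In the other direction, for every utility,*
$$\mathsf A_m(2H_m\delta)\le\mathsf V_m(\delta)+\big\lceil7B^2/(\alpha\delta)^2\big\rceil.\tag{7}$$

Thus $\mathsf V_m$ is finite at every accuracy exactly when $\mathsf A_m$ is. If $\mathsf A_m(\epsilon)\le(K/\epsilon)^p$ for all $\epsilon\le1$, with $K,p\ge1$, then (6) gives
$$\mathsf V_m(\delta)\le C\,\delta^{-2(p+2)(p+3)},\tag{8}$$
where, for fixed $p$, $C$ is polynomial in $K$, $B$, and $1/\alpha$. By (7), polynomial valuation likewise implies polynomial appraisal.

The proof of (7) uses only (2) and boundedness. It therefore applies to any rule that divides the total utility and is bounded by $B$ on the scale (1). If some such rule can be estimated before disclosure at polynomial cost for all sizes up to $m$, then so can the Shapley value. At this resolution, a market cannot make valuation feasible by changing how it divides the total. It must change the utility.

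### 4.2 Resulting rates for the realized pool

Now let the same $N\ge2$ providers supply the reports and form the pool $D$. Define
$$\mathcal R_N=\sup_P\ \mathbb E\,\frac1N\sum_{i=1}^N\Big(\widehat\psi(z_i)-\frac N{H_N}\phi_i(D)\Big)^2.$$

**Corollary 4.2.** *Let $U$ be $\beta$-stable and $K,p\ge1$. The constant $C$ below depends only on $K,p,\beta,\alpha$.*

*(a) If $\mathsf A_N(\epsilon)\le(K/\epsilon)^p$ for all $\epsilon\le1$, then some $\alpha$-LDP protocol has $\mathcal R_N\le CN^{-1/((p+2)(p+3))}$.*

*(b) Suppose instead that $\sup_P|u_k(P)-u_\infty(P)|\le Kk^{-1/p}$ for all $k$. Suppose also that for each $\epsilon\le1$, the limit $u_\infty$ has an $(n,\epsilon)$-appraisal with $n\le(K/\epsilon)^p$. Then some $\alpha$-LDP protocol has $\mathcal R_N\le C/\log^2N$.*

Part (b) connects valuation to private training. If an LDP training algorithm produces a model whose expected validation score is within $\epsilon$ of $u_\infty(P)$ for every $P$, then scoring that model is an appraisal of $u_\infty$.

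### 4.3 Individual records and lower bounds

**Theorem 4.3.** *Suppose each of $u_1,\dots,u_m$ has an $(n,\epsilon)$-appraisal, with $n\ge\alpha^{-2}$ and $0\le\epsilon\le1/2$. For $N\ge3n$, every $P$, and every $z\in\mathcal Z$, Algorithm 2 satisfies*
$$\Big(\mathbb E\big(\widehat\psi(z)-\psi_P^{(m)}(z)\big)^2\Big)^{1/2}\lesssim\frac{\alpha n}{\sqrt N}+\big(\alpha\sqrt n\,\epsilon+\sqrt{B\epsilon}\big)\log^2\frac1\epsilon.\tag{9}$$
*The constant is absolute, and the bias terms are zero when $\epsilon=0$. The bound also holds conditional on a participating provider having record $z$.*

The first term requires $N$ to be quadratic in $n$. No protocol avoids this in general.

**Theorem 4.4.** *For every $n\ge\alpha^{-2}$, there is a utility on one-bit records such that every $u_k$ has an $(n,0)$-appraisal and the following holds with $m=n^2$. Every $2\alpha$-LDP protocol with $N\ge n$ providers has*
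$$\sup_P\big(\mathbb E\|\widehat\psi-\psi_P^{(m)}\|_P^2\big)^{1/2}\gtrsim\alpha n/\sqrt N.$$

The second term in (9) requires the bias to be below $1/(\alpha\sqrt n)$. The next theorem shows that valuing individual records can be exponentially hard just above this level.

**Theorem 4.5.** *There are absolute constants $c,C>0$ such that, for all sufficiently large $b$, some $9$-stable utility on $2^b$ records has the following properties for every $m\ge2$.*

*(a) If $\alpha^2n\le2^{b/4}$, every $u_k$ has a two-round $\big(n,C\sqrt{b/(\alpha^2n)}\big)$-appraisal.*

*(b) Every $2\alpha$-LDP protocol with at most $c\,2^{b/2}/\alpha^2$ providers has $\sup_{P,z}\mathbb E(\widehat\psi(z)-\psi_P^{(m)}(z))^2\ge1/400$.*

*(c) Every one-round $2\alpha$-LDP protocol with at most $c\,2^{b/2}/\alpha^2$ providers has $\sup_P\mathbb E\|\widehat\psi-\psi_P^{(m)}\|_P^2\ge1/400$.*

For fixed $\alpha$ and $\delta$ and large $b$, part (a) and Theorem 4.1 give $\mathsf V_m(\delta)\le\mathrm{poly}(b)$. Parts (b) and (c) are therefore exponential separations.

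Multiplying this utility by a factor at most one and taking $b\asymp\log N$ also shows that an error of order $\alpha\sqrt n\,\epsilon/\sqrt{\log N}$ is unavoidable when $\alpha\sqrt n\,\epsilon\le1$. Thus the first term of (9) is sharp and the second is sharp up to logarithms. We do not prove a lower bound for the third.

## 5 CONCLUSION AND DISCUSSION

Under interactive local privacy, whether sellers can learn their Shapley values before disclosure is decided, on average and up to polynomial cost, by whether the buyer can estimate total utility. Extending the guarantee to every record by a general reduction requires an appraisal whose bias is below the parametric scale, up to logarithms. The local model matters here: the equivalence fails for a trusted curator who must broadcast the valuation function (Remark 2).

The exponent in (8) is large, and we do not claim it is optimal. Algorithm 1 uses many rounds and serves to establish feasibility. We do not improve the rates of PIVOTS for the TKNN utility, and we do not treat public features or strategic reporting.

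## A PROTOCOL DETAILS AND PRIVACY GUARANTEES

*Proof of Lemma 3.2.* Fix the public coins. Private coins are independent, so the probability of a transcript is $\prod_iL_i(z_i)$. Here $L_i(z)$ is the probability that provider $i$, holding $z$, answers the rest of the conversation as recorded.

On a transcript that can occur, privacy is equivalent to $L_i(z)\le e^\alpha L_i(z')$ for all $i,z,z'$. Since $a_i=L_i/\mu L_i$, the stated bounds follow, with
$$e^{-\alpha}-1\le\ell_i\le e^\alpha-1\le2\alpha.$$
The joint law of the records and $T$ has density $\prod_i(1+\ell_i(z_i))$ with respect to $P^n\otimes\mathbb P_P$. This proves (c).

For $x\in[0,1]^n$, give provider $i$ the law $(1-x_i)P+x_iR$. The transcript then has density $\prod_i(1+x_iR\ell_i)$ with respect to $\mathbb P_P$, and this density integrates to one. The resulting polynomial identity extends to all real $x$. Its coefficients give $\mathbb E_PR\ell_i=0$ and $\mathbb E_P[R\ell_i\,R\ell_j]=0$ for $i\ne j$. This proves (a).

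For $x\ge e^{-1}-1$, we have $\log(1+x)\ge x-x^2$. Indeed, the difference has derivative $x(1+2x)/(1+x)$, is positive at $e^{-1}-1$, and vanishes at $0$. Hence
$$\mathrm{KL}(\mathbb P_P\|\mathbb P_R)=-\sum_i\mathbb E_P\log(1+R\ell_i)\le\sum_i\mathbb E_P(R\ell_i)^2.$$
Pinsker's inequality gives (b). □

*Proof of Proposition 3.3.* Each provider takes part in one run or sends one randomized response, so it suffices to bound the ratios of its likelihood factor. Secret replacement turns $L_i(z)$ into a convex combination of values of $L_i$, which preserves the bound $e^\alpha$.

In Algorithm 2, the success probabilities $r\le r'$ of $\xi_i$ under two records satisfy $r'\le1/2$ and $r'/r\le e^\alpha$. Then also $(1-r)/(1-r')\le r'/r$. The extra bit thus contributes a factor of at most $e^\alpha$. □

## B POTENTIAL REPRESENTATION AND REGULARITY

*Proof of Lemma 3.1.* Let $P_s=P+s(R-P)$. Since $U$ is symmetric and $R-P$ annihilates constants,
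$$\frac{d}{ds}u_k(P_s)=k\,(R-P)\Delta_k(\cdot\,;P_s).$$
Replacing one of $k-1$ records changes a marginal gain by at most $c_k$, where $c_k=2$ in general and $c_k=\beta/k^2$ under stability. Coupling the records one at a time gives
$$|\Delta_k(z;P_s)-\Delta_k(z;P)|\le(k-1)c_k\,s\,\mathrm{TV}(P,R).$$
Use $|(R-P)f|\le2\,\mathrm{TV}(P,R)\sup|f|$ and integrate over $s\in[0,1]$:
$$\big|u_k(R)-u_k(P)-k(R-P)\Delta_k(\cdot\,;P)\big|\le k(k-1)c_k\,\mathrm{TV}(P,R)^2.$$
Under stability, $k(k-1)c_k\le\beta$ and $|k\Delta_k|\le\beta$, which proves the second claim. In general, $|\Delta_k|\le1$ and $\sum_{k\le m}(k-1)c_k\le m^2$. In both cases, averaging with weights $1/(kH_m)$ proves the first claim. □

## C DETAILED STATISTICAL GUARANTEES AND PROOFS

### C.1 Proof of the upper bounds

**Proposition C.1.** *For any $B$-regular $W$ with gradient $g$ and $B\ge1$, the function $f$ in Algorithm 1 satisfies $\mathbb E\,\mathrm{Var}_P(f-g_P)\le103\,\delta^2$.*

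*Proof.* Put $G=g_P-\mu g_P$, so that $|G|\le2B$. Let
$$r_j=G-f_j,\qquad\rho_j=P[h_jr_j],\qquad\lambda_j^2=\mathbb E[\rho_j^2\mid f_j].$$

**Step 1: The fine appraisal measures $\rho_j$.** Condition on the past and on $h_j$. After secret replacement, the records have law
$$P'=(1-th_j)P+t(Ph_j)\mu.$$
We have $\mathrm{TV}(P,P')\le t$ and $(P-P')g_P=tP[h_jG]$. Also $\mathbb E\zeta=P[h_jf_j]$. By (3) and the bias bound,
$$|\mathbb E\widehat\rho_j-\rho_j|\le\frac{2\gamma^2}{Bt}+Bt=3\gamma.$$
Moreover, $|\widehat\rho_j|\le1/t+5B/\alpha\le M$.

**Step 2: The correlations become small.** Truncation cannot increase the pointwise distance to $G$. Therefore
$$\|r_{j+1}\|_P^2\le\|r_j\|_P^2-2\eta\widehat\rho_j\rho_j+\eta^2M^2.$$
By Step 1, the conditional mean of $2\widehat\rho_j\rho_j$ is at least $2\rho_j^2-6\gamma|\rho_j|\ge\rho_j^2-9\gamma^2$. Summing over $j$ and using $\|r_1\|_P\le2B$ gives
$$\frac1J\sum_j\mathbb E\lambda_j^2\le9\gamma^2+\eta M^2+\frac{4B^2}{\eta J}\le11\gamma^2.\tag{10}$$

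**Step 3: A large residual is visible to the pilot.** Condition on $f_j$. Let $\bar r=r_j-Pr_j$ and $\sigma^2=P\bar r^2$, so that $|\bar r|\le8B$.

Each of the three types of function $h$ is chosen with probability $1/3$. For each type, $P[hr_j]$ therefore has mean square at most $3\lambda_j^2$. Since $|P[h\bar r]|\le|P[hr_j]|+|Pr_j|$ and the constant function is one of the types,
$$\big(\mathbb E(P[h\bar r])^2\big)^{1/2}\le4\lambda_j\quad\text{for each type.}\tag{11}$$

Consider the law $R=(1+\bar r/(16B))P$, which is used only in the analysis. It satisfies $\mathrm{TV}(P,R)\le\sigma/(32B)$. The pilot has bias at most $\delta^2/B$ at both $P$ and $R$, and its output lies in $[0,1]$. Hence (3) gives
$$\frac{P[\bar rG]}{16B}\le\frac{2\delta^2}B+\mathrm{TV}(\mathbb P_P,\mathbb P_R)+\frac{\sigma^2}{1024B},\tag{12}$$
where $\mathbb P$ refers to the pilot.

If $h$ is the third-type function built from $a_i$, then
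$$R\ell_i=\frac{P[\bar r\ell_i]}{16B}=\frac{e^\alpha-e^{-\alpha}}{Pa_i}\cdot\frac{P[h\bar r]}{16B}.$$
The first factor on the right is at most $e^{2\alpha}-1\le7\alpha$. Because $i$ is uniform, Lemma 3.2(b) and (11) yield
$$\mathrm{TV}(\mathbb P_P,\mathbb P_R)\le\frac{20\alpha\sqrt{n_1}\,\lambda_j}{16B}.$$
Substituting in (12),
$$P[\bar rG]\le32\delta^2+20\alpha\sqrt{n_1}\,\lambda_j+\sigma^2/64.$$
The second type in (11) gives $|P[\bar rf_j]|\le16B\lambda_j$. Since $\sigma^2=P[\bar rG]-P[\bar rf_j]$, we conclude that
$$\mathrm{Var}_P(r_j)\le33\delta^2+21(B+\alpha\sqrt{n_1})\lambda_j.\tag{13}$$

**Step 4: Averaging.** Variance is convex. By (13), Cauchy–Schwarz, (10), and the definition of $\gamma$,
$$\mathbb E\,\mathrm{Var}_P(f-G)\le(33+21\sqrt{11})\delta^2\le103\delta^2.\qquad\square$$

*Proof of Theorem 4.1.* We prove (6) for purchase size $m$. The same $B$, $n_1$, and $n_2$ serve for every smaller size.

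Take $n_2=\mathsf A_m(\gamma^2/B)\ge n_1$, which we may assume finite. Apply Proposition C.1 to the potential of Lemma 3.1. The bracket in (4) has $P$-mean zero and expected squared norm at most $103\delta^2$. The other two terms are constant in $z$. Their mean squares are at most $25B^2/(\alpha^2J)\le\delta^2$ and $(\gamma^2/B)^2+1/J\le2\delta^2$, respectively. Thus
$$\mathbb E\|\widehat\psi-\psi\|_P^2\le109\delta^2\le(11\delta)^2.$$
The number of providers is $J(n_1+3n_2+2)\le6Jn_2$, and $J\le145B^4\alpha^{-2}\gamma^{-6}$. This proves (6).

For (7), fix $k\le m$ and truncate the broadcast $\widehat\psi$ to $[-B,B]$, which does not increase its error. The mean $\widehat c$ of $\lceil7B^2/(\alpha\delta)^2\rceil$ fresh randomized responses satisfies $\mathbb E|\widehat c-P\widehat\psi|\le\delta$. By (2),
$$\mathbb E\big|U(\emptyset)+H_k\widehat c-u_k(P)\big|\le2H_k\delta.$$
Projecting this estimate onto $[0,1]$ gives the appraisal. □

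*Remark 1 (Restricted distribution classes).* At a given $P$, the proof of (6) uses the appraisals only at laws $R$ with $P/2\le R\le2P+\mu$. With $\mu$ uniform, it therefore applies to bounded-density classes such as that of Anonymous (2026), provided the appraisals hold under correspondingly wider density bounds.

*Proof of Corollary 4.2.* Write $\psi=\psi_P^{(N)}$.

**Step 1: From the population to the pool.** By (1), $N\phi_i(D)/H_N$ has conditional mean $\psi(z_i)$ given $z_i$. Another record belongs to a fraction $(k-1)/(N-1)$ of the coalitions of size $k-1$. Replacing it changes $N\phi_i(D)/H_N$ by at most
$$\frac1{H_N}\sum_{k\le N}\frac{k-1}{N-1}\cdot\frac\beta{k^2}\le\frac\beta{N-1}.$$
The Efron–Stein inequality bounds the conditional variance by $\beta^2/N$. Lemma 3.2(c), applied to the whole protocol, accounts for provider $i$'s own participation. Together these give
$$\mathcal R_N\le2e^\alpha\sup_P\mathbb E\|\widehat\psi-\psi\|_P^2+2\beta^2/N.\tag{14}$$
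Part (a) follows from (8) with $B=\beta$. For bounded $N$, the broadcast $\widehat\psi=0$ suffices.

**Step 2: The limiting gradient.** For (b), let $G_k=k\Delta_k-P(k\Delta_k)$, so that $|G_k|\le2\beta$. Apply (3) to $u_k$ and to $u_l$, with $l\ge k$, at $R=(1-s)P+s\delta_z$, where $\delta_z$ is the point mass at $z$. This gives
$$|G_k(z)-G_l(z)|\le4Kk^{-1/p}/s+2\beta s.$$
Taking $s=k^{-1/(2p)}$ shows that $G_k$ converges uniformly to a limit $G_\infty$, with error at most $(4K+2\beta)k^{-1/(2p)}$. Passing to the limit in (3), $u_\infty$ is $2\beta$-regular with gradient $G_\infty$, and $PG_\infty=0$.

By (1) and (2),
$$\psi=\frac1{H_N}\sum_{k\le N}\frac{G_k}k+\frac{u_N(P)-U(\emptyset)}{H_N}.$$
Since $\sum_kk^{-1-1/(2p)}$ converges, $\sup_z|\psi(z)-G_\infty(z)|\le C/H_N$.

Run Algorithm 1 with $W=u_\infty$ and $B=2\beta$, and broadcast $f-\widehat c$. Proposition C.1 and the count leading to (8) show that this estimates $G_\infty$ with squared error at most $CN^{-1/((p+2)(p+3))}$. Now (14) proves (b). □

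*Proof of Theorem 4.3.* Write $\psi=\psi_P^{(m)}$ and define
$$\dot F(z)=\mathbb E_P\Big[Y\sum_i\ell_i(z)\Big].$$
By Lemma 3.2, $P\dot F=0$ and $|\dot F|\le2\alpha\sqrt n$.

**Step 1: Estimating $\dot F$.** Given $T$, the variables $w_i=2e^\alpha\xi_i$ are independent, with means $1/Pa_i$ and variances at most $e^2$. Since $\mu a_i=1$,
$$\mathbb E[X(z)\mid T]=Y\sum_i(\ell_i(z)-\mu\ell_i).$$
Thus $\mathbb EX(z)=\dot F(z)-\mu\dot F$, which lies in the truncation interval. Lemma 3.2(a) and $|a_i-1|\le2\alpha$ give
$$\mathbb EX(z)^2\le16\alpha^2n+4e^2\alpha^2n\le49\alpha^2n.$$
It follows that $f(z)-Pf$ estimates $\dot F(z)$ with root mean squared error at most $14\alpha\sqrt{n/J}$.

The two calibration terms in (4) have root mean squares at most $10/\sqrt J$ and $\epsilon+1/\sqrt J$. Since $\alpha^2n\ge1$ and $J\ge N/(6n)$, all these errors sum to $O(\alpha n/\sqrt N+\epsilon)$.

**Step 2: The appraisal has small effective degree.** Fix $z$, let $P_s=(1-s)P+s\delta_z$, and consider the polynomial
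$$\pi(s)=\mathbb E_P\Big[Y\prod_i(1+s\ell_i(z))\Big].$$
It equals $\mathbb E_{P_s}Y$ for $s\in[0,1]$, and $\pi'(0)=\dot F(z)$.

Put $r=1/(4\alpha\sqrt n)$. For complex $s=x+\mathrm iy$ with $|s|\le r$, we have $1+x\ell_i\ge1/2$ and $y^2\ell_i^2\le1/(4n)$. Hence
$$|1+s\ell_i|^2\le(1+x\ell_i)^2(1+1/n).$$
Lemma 3.2(a) now gives $|\pi(s)|\le\sqrt e<2$ on this disk. By Cauchy's estimate, the $j$th coefficient of $\pi$ has magnitude at most $2r^{-j}$.

**Step 3: Bounding the derivative of the bias.** If $\epsilon=0$, then $\pi(s)=W(P_s)$ on $[0,1]$, and (3) gives $\dot F=\psi-P\psi$.

Otherwise, let $L=\lceil\log_2(1/\epsilon)\rceil$ and $s_0=\min\{r/2,\sqrt{\epsilon/B}\}$. The degree-$L$ Taylor polynomial $\pi_L$ is within $2\epsilon$ of $\pi$ on $[0,s_0]$. By the bias bound and (3),
$$\big|\pi_L(s)-W(P)-s(\psi(z)-P\psi)\big|\le4\epsilon\quad\text{on }[0,s_0].$$
Markov's inequality for polynomials states that a polynomial of degree at most $L$, bounded by $A$ on an interval of length $s_0$, has derivative at most $2L^2A/s_0$ in magnitude there. At $s=0$, it gives
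$$|\dot F(z)-(\psi(z)-P\psi)|\le8L^2\max\{8\alpha\sqrt n\,\epsilon,\sqrt{B\epsilon}\}.$$
Together with Step 1, this proves (9). By Lemma 3.2(c), conditioning on a participant's record multiplies the mean squared error by at most $e^{2\alpha}$. □

### C.2 Proof of the lower bounds

We use the standard two-point bound. Suppose two transcript laws have total variation distance at most $1/2$, and a real target differs by $\Delta$ between them. Then every estimator has mean squared error at least $\Delta^2/16$ under one of them. Lemma 3.2 applies to $2\alpha$-LDP protocols because $2\alpha\le1$, and then gives $|\ell_i|\le4\alpha$ and $|a_i-1|\le4\alpha$.

*Proof of Theorem 4.4.* Let $\mathcal Z=\{-1,1\}$, and let $P_\theta$ have mean $\theta$. Each of $n$ providers sends a sign $\epsilon_i$ with conditional mean $\kappa z_i$. The output is
$$Y=\tfrac12+\tfrac12\cos\Big(n^{-1/2}\sum_i\epsilon_i\Big).$$
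Set $U(S)=0$ for $|S|<n$. Otherwise, let $U(S)$ be the expected output on a uniformly random $n$-subset of $S$. Then $u_k=0$ for $k<n$, while for $k\ge n$,
$$u_k(P_\theta)=F(\theta):=\tfrac12+\tfrac12\mathrm{Re}(\omega^n),\qquad\omega=\cos n^{-1/2}+\mathrm i\kappa\theta\sin n^{-1/2}.$$
Every $u_k$ therefore has an $(n,0)$-appraisal. By Lemma 3.1,
$$\psi_{P_\theta}^{(m)}(1)-\psi_{P_\theta}^{(m)}(-1)=2\,\frac{H_m-H_{n-1}}{H_m}\,F'(\theta).\tag{15}$$
Since $m=n^2$ and $n\ge4$, the fraction is at least $\log n/(1+2\log n)\ge1/3$.

We have
$$F'(\theta)=-\tfrac12n\kappa\sin(n^{-1/2})\,\mathrm{Im}(\omega^{n-1}),$$
so $F'(0)=0$. Take $\theta=1/(8\alpha\sqrt N)\le1/8$. Then $|\omega|^{n-1}\ge(1-\frac1{2n})^n\ge1/2$. The argument of $\omega^{n-1}$ is $(n-1)\arctan(\kappa\theta\tan n^{-1/2})$, which lies between $\alpha\theta\sqrt n/7$ and $\alpha\theta\sqrt n\le1/8$. Therefore
$$|F'(\theta)|\gtrsim\alpha^2n\theta\asymp\alpha n/\sqrt N.$$

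For a $2\alpha$-LDP protocol and base law $P_0$, we have $|P_\theta\ell_i|\le4\alpha\theta$. Lemma 3.2(b) gives $\mathrm{TV}^2\le8N\alpha^2\theta^2=1/8$. Apply the two-point bound to (15). Both records have mass at least $1/4$ under both laws, so the squared error in estimating (15) is at most $8\|\widehat\psi-\psi_P^{(m)}\|_P^2$. □

*Proof of Theorem 4.5.*

**Step 1: A graph.** Let $q=2^b$. For large $q$, there is a simple graph on $q$ vertices, with adjacency matrix $\Gamma$, such that:

1. All degrees lie in $[q^{3/4}/2,\,2q^{3/4}]$.
2. $\|\Gamma-q^{-1/4}\mathbf 1\mathbf 1^\top\|_{\mathrm{op}}\le C\sqrt q$.
3. Every set of $s\le q^{1/8}$ vertices spans at most $10s$ edges.

To see this, include each edge independently with probability $q^{-1/4}$. Property 1 holds with probability tending to one by Chernoff's bound. So does property 2, because a symmetric matrix with independent, centered, uniformly bounded upper-triangular entries has norm $O(\sqrt q)$ with probability tending to one (Vershynin, 2018, Section 4.4). Property 3 fails with probability at most
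$$\sum_{1\le s\le q^{1/8}}q^s(sq^{-1/4})^{10s}\le\sum_{s\ge1}q^{-s/4}\to0.$$

**Step 2: The utility.** Records are vertices. Let $U(S)$ be the fraction of pairs in $S$ that are adjacent, with $U(S)=0$ for $|S|\le1$.

For $|S|=k-1\ge1$, the gain from adding $z$ is $\frac2k(\widehat d-U(S))$, where $\widehat d$ is the fraction of $S$ adjacent to $z$. Its magnitude is at most $2/k$. One replacement changes it by at most $6/(k(k-1))\le9/k^2$ when $k\ge3$, and by at most $1$ when $k=2$. Thus $U$ is $9$-stable.

Write $\Gamma(\nu,\nu')=\nu^\top\Gamma\nu'$, $d_P(z)=\Gamma(\delta_z,P)$, and $u(P)=\Gamma(P,P)$. Then $u_1=0$ and $u_k=u$ for $k\ge2$. Also $\Delta_1=0$, $\Delta_2=d_P$, and $\Delta_k=\frac2k(d_P-u(P))$ for $k\ge3$. Hence
$$\psi_P^{(m)}(z)=\Big(2-\frac2{H_m}\Big)d_P(z)-\Big(2-\frac3{H_m}\Big)u(P).\tag{16}$$

**Step 3: Appraisal.** Let $\tau=C_1\sqrt{b/(\alpha^2n)}$ for a large absolute constant $C_1$. We may assume $\tau\le1/2$, since otherwise (a) is trivial. The condition on $n$ gives $\tau\ge q^{-1/8}$.

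Each provider in the first half receives its own public, uniformly random function $\sigma:\mathcal Z\to\{-1,1\}$ and reports $\sigma(z)$ by randomized response. The report times $\sigma(x)$ has mean $P(x)$ and magnitude $1/\kappa$. By Hoeffding's inequality and a union bound, the averages $\widehat P(x)$ satisfy
$$\max_x|\widehat P(x)-P(x)|\le\tau$$
except with probability $1/q\le\tau$.

Put $Q=(\widehat P-\tau)_+$, or $Q=0$ if this has mass above one. On the good event, $\nu=P-Q$ satisfies $0\le\nu\le2\tau$ and has mass at most one. We use the identity
$$u(P)=2\Gamma(P,Q)-\Gamma(Q,Q)+\Gamma(\nu,\nu).\tag{17}$$
The second half of the providers report $\Gamma(\delta_z,Q)\in[0,1]$ by randomized response. This estimates $\Gamma(P,Q)$ with mean absolute error $O(\tau)$.

To bound the last term of (17), put $s=\lfloor1/(2\tau)\rfloor$, so that $2\le2s\le q^{1/8}$. The polytope of measures with mass at most one and atoms at most $1/s$ has vertices $\mathbf 1_A/s$ with $|A|\le s$. A bilinear form attains its maximum at a pair of vertices. Property 3, applied to the union of the two sets, gives
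$$0\le\Gamma(\nu,\nu)\le40/s\le160\tau.$$
Omitting this term and projecting the estimate onto $[0,1]$ gives mean absolute error $O(\tau)$. This proves (a).

**Step 4: Individual records.** Let $P_0$ be uniform on all vertices, and let $P_x$ be uniform on the neighbors of $x$. For $|\varphi|\le1$, the vector $\bar\varphi=\varphi-P_0\varphi$ is orthogonal to $\mathbf 1$ and has squared Euclidean norm at most $q$. Also $(P_x-P_0)\varphi=(\Gamma\bar\varphi)(x)/\deg(x)$. Properties 1 and 2 give
$$\frac1q\sum_x\big((P_x-P_0)\varphi\big)^2\lesssim q^{-1/2}.\tag{18}$$

Consider a $2\alpha$-LDP protocol with $N$ providers. Apply Lemma 3.2(b) with base law $P_0$, and apply (18) to $\varphi=\ell_i/(4\alpha)$:
$$\frac1q\sum_x\mathrm{TV}(\mathbb P_{P_0},\mathbb P_{P_x})^2\lesssim N\alpha^2q^{-1/2}.$$
For small $c$, some $x$ therefore has total variation distance at most $1/2$.

Properties 1 and 2 also show that $d_{P_0}(x)$, $u(P_0)$, and $u(P_x)$ are all $O(q^{-1/4})$, whereas $d_{P_x}(x)=1$. By (16) and $H_m\ge3/2$, the two values of record $x$ differ by at least $2/3-o(1)$. The two-point bound proves (b).

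**Step 5: One round.** Compare
$$R_x=\tfrac14\delta_x+\tfrac34P_x,\qquad R_x'=\tfrac14\delta_x+\tfrac34P_0.$$
In a one-round protocol, $a_i$ depends only on the public coins and the $i$th message. Under $R_x'$, this pair has density $R_x'a_i$ with respect to its law under $\mu$. With $\ell_i$ defined at base law $R_x'$,
$$\mathbb E_{R_x'}(R_x\ell_i)^2=\mathbb E_\mu\frac{((R_x-R_x')a_i)^2}{R_x'a_i}\le e\,\mathbb E_\mu\big((P_x-P_0)a_i\big)^2.$$
The law in the last expectation does not depend on $x$. Apply (18) to $\varphi=(a_i-1)/(4\alpha)$ and average over $x$. As in Step 4, some $x$ has $\mathrm{TV}(\mathbb P_{R_x'},\mathbb P_{R_x})\le1/2$.

Under $R_x$, we have $d_{R_x}(x)=3/4$ and $u(R_x)=3/8+o(1)$. By (16), the value of $x$ is
$$\frac34-\frac3{8H_m}+o(1)\ge\frac12-o(1).$$
Under $R_x'$, it is $o(1)$. Record $x$ has mass at least $1/4$ under both laws. For large $b$, the two-point bound therefore gives a risk of at least $\frac14\cdot(0.45)^2/16>1/400$. This proves (c). □

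*Remark 2 (Failure with a trusted curator).* Use the utility of Step 2 for the bipartite graph on two copies of $\{0,1\}^b$ that joins $w$ to $z$ when $\langle w,z\rangle$ is odd. An $\alpha$-differentially private curator with $n$ records estimates $u(P)$ within $O(n^{-1/2}+1/(\alpha n))$ by adding Laplace noise, for every $b$.

Now let $P$ put half its mass on the left vertex $w$ and spread the rest uniformly on the right. On the right, $\psi_P^{(2)}(z)=\frac13\mathbf 1\{\langle w,z\rangle\text{ odd}\}$. Any two of these functions differ on half the right vertices, so a broadcast with small constant error identifies $w$ with probability at least $1/2$. With $N$ records, group privacy then forces $e^{\alpha N}\ge2^{b-1}$. No analogue of (6) that is independent of the record space can hold in that model.

## D EXTENDED RELATED WORK

### D.1 Private valuation and appraisal

Anonymous (2026) introduce the provider-side problem and analyze a one-round histogram protocol for TKNN-Shapley. Wang et al. (2023) introduce that value and privatize it with a trusted curator. Fu et al. (2026) survey the obstacles to privatizing other valuation methods. Xu et al. (2022) appraise datasets by secure computation, and Haghifam et al. (2026) test whether two datasets are compatible under two-party privacy. Feldman & Ghazi (2017) simulate several classes of $k$-wise queries by ordinary statistical queries, which supplies appraisals for the corresponding utilities.

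### D.2 From functionals to their gradients

The closest earlier reduction we know is Theorem 14 of Ghazi et al. (2023). It converts a non-interactive LDP protocol for a quadratic form into one for the associated linear queries by simulating additional users. Its authors observe that the argument does not apply to interactive protocols. Theorem 4.5 shows that the corresponding conclusion fails with interaction. Theorems 4.1 and 4.3 give versions that hold with interaction and for functionals of any degree.

Baur & Strassen (1983) show that gradients are cheap for arithmetic circuits. Klaassen (1987) obtains estimators of influence functions from asymptotically linear estimators, without privacy. Vadhan (2017) and Kothari & Livni (2018) reduce learning to refutation, and Edmonds et al. (2022) prove such an equivalence under non-interactive LDP.

### D.3 Sources of the techniques

The truncated updates in Algorithm 1 follow Trevisan et al. (2009) and Feldman (2012). The principle that a successful algorithm must ask a query correlated with what it detects comes from statistical query learning. We apply it to transcript likelihoods because fully interactive protocols can be exponentially stronger than sequential ones (Joseph et al., 2020).

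Transcript factorizations and divergence bounds like those of Lemma 3.2 underlie the lower bounds of Duchi & Rogers (2019) and Joseph et al. (2019). Algorithm 2 is a likelihood-ratio gradient estimator (Glynn, 1990), and its extra bit is related to the blanket decomposition of Balle et al. (2019). The frequency estimate in Theorem 4.5 is in the style of Bassily & Smith (2015), and the one-round separation follows the pattern of masked parity (Kasiviswanathan et al., 2011).
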